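# The Price of Tempered Optimism in PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The V-MAX algorithm of Rao and Whiteson is optimistic only about visits that it has yet to make. Its authors suspected that such *tempered optimism* has no bearing on the quality of PAC bounds. This paper formalises the idea and shows that it has a polynomial price. We call an agent *tempered* if further samples of an action that it rejects cannot change its choice. We study all tempered agents that plan on samples stored, for each state-action pair, in $b$ unordered batches of fixed sizes. With exact planning, R-MAX and V-MAX are such agents, with $b=1$.

Let $H=1/(1-\gamma)\ge 2$, let $\epsilon/H$ and $\delta$ be below a universal constant, and let each pair have at most $K\ge3$ successors. We prove that every tempered one-batch agent has worst-case sample complexity $\Omega(|S||A|H^5\epsilon^{-3}\ln(|S||A|/\delta))$, and that V-MAX attains this bound when $\epsilon\le H/K$. If also $\epsilon\le1$, an untempered one-batch agent is better by a factor $H^2/\epsilon$, up to logarithms. For every $b$, we prove a lower bound and give an algorithm, *MoV-MAX*, that matches it within a factor $O(b\ln(b|S||A|/\delta))$ when $\epsilon\le H/K^2$. For fixed $\gamma$, the optimal exponent of $1/\epsilon$ is $2+1/(2^b-1)$.

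**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Reinforcement learning, Sample complexity, Lower bounds

## 1. INTRODUCTION

A *reinforcement learning* agent has to act in a *Markov decision process* (MDP) whose dynamics it can discover only by acting. The PAC-MDP framework [9, 14] judges such an agent by its *sample complexity*, the number of timesteps on which it is more than $\epsilon$ from optimal. For small $\epsilon$ and horizon $H=1/(1-\gamma)$, the best possible sample complexity is $|S||A|H^3/\epsilon^2$, up to logarithms [10, 19].

*R-MAX* [5] explores by giving a state-action pair the highest possible value until it has been sampled $m$ times. Rao and Whiteson [13] observed that this is more optimism than the data allow. Their algorithm, *V-MAX*, uses the samples that it has and assumes the best only of those still missing. Its values never increase, so it passes over an action only when no outcome of the missing samples could make that action preferable.

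Rao and Whiteson proved that V-MAX keeps the guarantee of R-MAX. They closed by suggesting that tempered optimism is independent of the quality of the bounds, so that a "MoV-MAX" with tighter guarantees should exist. This raises a question about exploration in general: what does it cost an agent never to pass over an action that could still change its mind?

This paper shows that the answer depends on how much the agent remembers about the *order* of its samples. A maximum likelihood model remembers none of it. We consider agents that store each pair's samples in $b$ unordered batches of fixed sizes, and we impose two conditions on their behaviour. The choice in a state depends only on the part of the model reachable from that state, and it is unaffected by further samples of a rejected action. The agent may replan after every step, and it need not compute values at all.

For every $b$, we prove a lower bound for this whole class and construct a MoV-MAX algorithm that nearly attains it. The table lists some consequences, with $|S||A|$ and logarithmic factors omitted. It assumes that $H\ge2$, that $\epsilon/H$ and $\delta$ are below a universal constant, and that $\epsilon\le\min\{1,H/K^2\}$, where $K\ge3$ bounds the number of successors of a pair.

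| Agents | Best sample complexity |
|---|---|
| One batch, not tempered | $H^3/\epsilon^2$ |
| One batch, tempered | $H^5/\epsilon^3$ |
| Two batches, tempered | $H^4/\epsilon^{7/3}$ |
| About $\log_2 H+\log_2\log_2(H/\epsilon)$ batches, tempered | $H^3/\epsilon^2$ |

For tempered agents with one batch, our bounds agree up to a constant, and V-MAX itself is optimal. In this formalisation, the suggestion of [13] is therefore false for agents that keep a single model, and true for agents that keep logarithmically many.

Section 2 reviews the setting and earlier work. Section 3 defines tempered agents, presents MoV-MAX and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. BACKGROUND

We consider MDPs with a finite state set $S$, a finite action set $A$ with $|A|\ge2$, and a discount factor $\gamma\in[1/2,1)$. Each visit to a pair $x=(s,a)$ yields an independent *outcome* $(r,s')$, consisting of a reward $r\in[0,1]$ and a next state. Thus $V_{\max}=H=1/(1-\gamma)$. We assume that each pair has at most $K$ possible next states, which always holds with $K=|S|$.

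We write $E_x$ and $\mathrm{Var}_x$ for the mean and variance over an outcome of $x$. A function of the state that appears inside them is evaluated at $s'$. The optimal values are $V^*$ and $Q^*$. It is convenient to draw an infinite sequence of outcomes for each pair in advance, and to let the $i$-th visit reveal the $i$-th outcome $(r_i,s'_i)$.

*Definition 1.* Let $V^{\mathcal A_t}(s_t)$ be the agent's expected discounted return from time $t$, given its history. Timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The agent has *sample complexity* at most $N$ if, on every MDP under consideration, it makes at most $N$ mistakes with probability at least $1-\delta$ [9].

Throughout, $0<\delta<1$, $0<\epsilon<H$, and $\eta=\epsilon/H$ is the relative accuracy.

For a pair $x$ that has been visited $n$ times, V-MAX with threshold $m$ backs up a function $U$ by

$$B_mU(x)=\frac1m\Big(\sum_{i\le\min(n,m)}\big(r_i+\gamma U(s_i')\big)+(m-n)_+H\Big).\tag{1}$$

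It acts greedily on the solution of $\tilde Q=B_m\tilde V$, where $\tilde V(s)=\max_a\tilde Q(s,a)$. R-MAX replaces the backup by $H$ while $n<m$. We assume that all such equations are solved exactly. The bound proved for V-MAX in [13], which equals that for R-MAX in [14], is

$$O\Big(\frac{|S||A|H^6}{\epsilon^3}\Big(|S|+\ln\frac{|S||A|}{\delta}\Big)\ln\frac1\delta\,\ln\frac H\epsilon\Big).$$

Other algorithms with non-increasing values have better bounds. Szita and Szepesvári [17] report $\tilde O(|S||A|H^6/\epsilon^2)$ for *MoR-MAX*, which repeatedly collects fresh samples. Dong et al. [6] obtain $\tilde O(|S||A|H^7/\epsilon^2)$ with a running minimum of optimistic Q-learning estimates. Zhang, Zhou and Ji [19] obtain $\tilde O(|S||A|H^3/\epsilon^2)$ for sufficiently small $\epsilon$ with many stages of samples, matching the lower bound of Lattimore and Hutter [10]. All of these methods use the order of the samples. In the other direction, Dong et al. show that one particular algorithm, Delayed Q-learning, needs order $\epsilon^{-3}$ steps.

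Three ideas from bandit problems are also relevant. Ending a fixed-size experiment once its conclusion can no longer change is known as *curtailment* [4], and V-MAX can be viewed as its analogue for MDPs. In *batched bandits* [12, 8], feedback arrives only at the end of a batch, which leads to a square-root recursion for batch sizes that reappears in Equation 3. Those lower bounds do not apply here, since our agents see each outcome at once and may react to it. Finally, a different behavioural requirement, truthfulness, is known to raise regret from $\sqrt T$ to $T^{2/3}$ for deterministic mechanisms [3].

## 3. METHOD

Consider a single state with two actions, which pay 1 with probabilities $3/4$ and $1/2$ and otherwise pay 0. A hundred samples of each make it clear which is better. However, as an unordered collection, a hundred outcomes of the worse action are almost certainly contained in a thousand outcomes of the better one. If $m=1000$, an agent that ignores order cannot rule out that its record of the worse action will grow into a typical record of a good one.

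An agent that keeps its first hundred samples separate can rule this out. MoV-MAX therefore runs V-MAX backups with several thresholds at once and uses the lowest.

### 3.1 Tempered Planners

Fix integer thresholds $0=m_0<m_1\le\dots\le m_b<\infty$. Batch $j$ of a pair consists of its outcomes numbered $m_{j-1}+1,\dots,m_j$. Later outcomes are discarded. The *record* of the pair lists, for each batch, the multiset of outcomes seen so far. One record *extends* another if each of its multisets contains the corresponding multiset of the other. Let $D$ denote the records of all pairs.

*Definition 2.* A *$b$-batch planner* is an agent whose action is a function $\pi(s,D)$ of the current state and records, with the following property. If $D$ and $D'$ agree at $s$ and at all states reachable from $s$ by transitions recorded in $D$, then $\pi(s,D')=\pi(s,D)$.

*Definition 3.* A planner is *tempered* if, whenever $\pi(s,D)\ne a$ and $D'$ arises from $D$ by extending the record of $(s,a)$, we have $\pi(s,D')=\pi(s,D)$.

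The thresholds and $\pi$ may depend arbitrarily on $S,A,\gamma,\epsilon$ and $\delta$. The function $\pi$ may also depend on a random seed, which is drawn at the start and counted as part of the history.

LEMMA 1. *Suppose that the record of each pair $x$ determines a backup $F_x:[0,H]^S\to[0,H]$. Suppose that $F_x$ is $\gamma$-Lipschitz in the maximum norm, reads its argument only at recorded successors of $x$, and does not increase when the record is extended. Let an agent act greedily on the solution of $\tilde Q(x)=F_x(\tilde V)$, breaking ties by fewest recorded outcomes and then by a fixed order. Then it is a tempered planner.*

PROOF. The solution is unique by contraction. The equations at the states reachable from $s$ form a closed system, which gives Definition 2. Now extend the record of a rejected pair $(s,a)$. Its backup does not increase, so the old $\tilde V$ is still the solution. Only $\tilde Q(s,a)$ can change. This value does not rise and the count of $(s,a)$ does not fall, so the choice at $s$ is the same. □

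In particular, R-MAX and V-MAX are tempered one-batch planners.

A single batch of unlimited size would not help a deterministic tempered agent. Take the two versions of the example above, in which action 1 or action 2 is better. Suppose that in both versions the agent has a positive probability of eventually taking only the better action. Choose such a run from each, in which the better action yields both rewards infinitely often. Late in the two runs, the multiset of each action in the run where it is better contains its multiset in the other run. On the data formed by the two larger multisets, Definition 3 forces the agent to choose both actions, which is impossible. Hence in one version it almost surely takes the worse action infinitely often.

### 3.2 The MoV-MAX Algorithm

Given bonuses $\beta_1,\dots,\beta_{b-1}\ge0$ and $\beta_b=0$, MoV-MAX solves

$$\tilde Q(x)=\min_{1\le j\le b}\big(B_{m_j}\tilde V(x)+\beta_j\big),\qquad \tilde V(s)=\max_a\tilde Q(s,a).\tag{2}$$

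**Algorithm 1: MoV-MAX**

```
Input: S, A, γ, thresholds m_1..m_b, bonuses β_1..β_b
1  Start with empty records and Q ≡ H
2  for t = 1, 2, 3, ... do
3      In the current state s, take a greedy action a,
         breaking ties as in Lemma 1
4      if (s,a) has fewer than m_b recorded outcomes then
5          Add the outcome to the first unfilled batch of (s,a)
6          Q ← solution of Equation 2
7      end
8  end
```

For $b=1$ this is V-MAX. By Lemma 1, it is a tempered $b$-batch planner. A new outcome replaces a term $H$ in Equation 1 by one that is no larger, and the backups are monotone in $\tilde V$. Hence $0\le\tilde V_{t+1}\le\tilde V_t\le H$, as in Lemmas 1 and 2 of [13].

The best thresholds come from a recursion. Let $\phi(z)=\max\{\sqrt z,z\}$ and, for $\rho>0$, set

$$z_0=\eta^2,\qquad z_{j+1}=\rho\,\phi(z_j).\tag{3}$$

The term $z_b$ is continuous, strictly increasing and unbounded in $\rho$, and it is at most 1 when $\rho\le1$.

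*Definition 4.* The *price* $\rho_b>1$ is the value of $\rho$ for which $z_b=H$.

For $\rho>1$ the sequence increases. It uses the square root for some number $k\ge1$ of steps and the linear branch afterwards, and switching at any other step gives no larger a value. Therefore

$$\rho_b=\min_{1\le k\le b}\big(H\eta^{-2^{1-k}}\big)^{1/(b-k+2-2^{1-k})}.$$

Thus $\rho_1=H^2/\epsilon$, and $\rho_2=H\epsilon^{-1/3}$ when $\epsilon\le1$. Since $2-2^{1-k}\le k$ and $(b-k+2)2^{k-1}\le2^b$,

$$\max\big\{H^{1/b},\ \eta^{-1/(2^b-1)}\big\}\le\rho_b\le H\eta^{-1/(2^b-1)}.\tag{4}$$

For $\eta\le1/2$, running Equation 3 with $\rho=2$ shows that $\rho_b\le2$ once $b\ge\lceil\log_2\log_2(1/\eta)\rceil+\lceil\log_2H\rceil+1$.

### 3.3 Sample Complexity of MoV-MAX

The analysis combines several known devices: bounds on the total variance along a trajectory [1, 10], separate treatment of the error on $\tilde V-V^*$ [2, 18], approximate optimism from bonuses of order $1/n$ [16, 11], telescoping of decreasing values [7], and clipped Bellman errors [19].

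Set $\lambda=\epsilon/(160H^2)$ and take $L\ge\ln(12K|S||A|b/\delta)$. Define

$$\alpha_j=\min\Big\{H\sqrt{L/m_j},\ \frac L{\lambda m_j}\Big\},\qquad e_j=2\alpha_j+\frac{6HKL}{m_j}.$$

We use the bonuses $\beta_j=\alpha_j$ for $j<b$, and we require

$$m_b\ge L\max\{1/(\lambda^2H),\ K/\lambda\}.\tag{5}$$

Then $\alpha_b\le\lambda H$ and $e_b\le8\lambda H$.

Let $h=H-V^*$. For $x=(s,a)$, define

$$v(x)=\gamma E_x[h^2]-h(s)^2+3H,\qquad W=V^*-9\lambda H^2+3\lambda h^2 .$$

Since $0\le h(s)\le H-Q^*(x)\le1+\gamma E_xh$, we have $h(s)^2\le(\gamma E_xh)^2+2H$. It follows that

$$v(x)\ge H+\gamma^2\,\mathrm{Var}_xV^*.\tag{6}$$

Let $\hat E_{x,j}$ be the average over the first $m_j$ outcomes of $x$, whether or not they have been revealed.

LEMMA 2. *On an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold for all $x$ and $j\ge1$.*

*(i) For $U\in\{V^*,W\}$, $\;|(\hat E_{x,j}-E_x)[r+\gamma U]|\le2\lambda v(x)+\alpha_j$.*

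*(ii) For all $G:S\to[0,2H]$, $\;\gamma(\hat E_{x,j}-E_x)G\le\gamma^2\,\mathrm{Var}_xG/(8H)+6HKL/m_j$.*

PROOF. Since $\lambda H\le1/160$, $W$ is a 1-Lipschitz function of $V^*$. So for either choice of $U$, the variable $r+\gamma U$ lies in an interval of length $H$. By Equation 6 its variance is at most $2v(x)$. Chernoff's method, with $e^y\le1+y+y^2$ for $y\le1$, bounds each one-sided deviation by $2\lambda v(x)+L/(\lambda m_j)$, except with probability $e^{-L}$. Hoeffding's inequality does the same with the bound $H\sqrt{L/m_j}$. Using whichever is smaller gives (i).

By Bernstein's inequality, a successor of probability $p$ has empirical frequency within $\sqrt{2pL/m_j}+L/m_j$ of $p$, except with probability $2e^{-L}$. Centring $G$ and applying the Cauchy–Schwarz inequality gives

$$(\hat E_{x,j}-E_x)G\le\sqrt{2KL\,\mathrm{Var}_xG/m_j}+2HKL/m_j .$$

Then (ii) follows from $\sqrt{yy'}\le y/(8H)+2Hy'$. The total failure probability is at most $(4+2K)|S||A|be^{-L}\le\delta/2$. □

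LEMMA 3. *On $\mathcal E$, $\tilde V_t\ge V^*-9\lambda H^2$ for all $t$.*

PROOF. Let $x=(s,a)$ with $a$ optimal. The definitions give $E_x[r+\gamma W]=W(s)+3\lambda v(x)$. Since $W\le H$, replacing unrevealed terms by $H$ can only increase an average. By Lemma 2(i) and Equation 6,

$$B_{m_j}W(x)+\beta_j\ge\hat E_{x,j}[r+\gamma W]+\beta_j\ge W(s)+\lambda H-\alpha_j+\beta_j\ge W(s)$$

for every $j$. The monotone contraction in Equation 2 thus does not decrease $W$. Its fixed point therefore satisfies $\tilde V_t\ge W\ge V^*-9\lambda H^2$. □

Now define

$$G_t=(\tilde V_t-V^*+9\lambda H^2)_+,\qquad \Psi_t=\tilde V_t+4\lambda h^2+\frac{G_t^2}{4H}.$$

Both functions take values in $[0,2H]$. At each state, $\Psi_t$ is a non-decreasing, 2-Lipschitz function of $\tilde V_t$.

LEMMA 4. *Suppose that $x=(s_t,a_t)$ has been visited $n\ge m_1$ times before time $t$, and let $j$ be the largest index with $m_j\le n$. On $\mathcal E$,*

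$$\Psi_t(s_t)-E_x[r+\gamma\Psi_t]\le2e_j+21\lambda H .$$

PROOF. Write $s=s_t$ and $G=G_t$. By Lemma 3, $G=\tilde V_t-V^*+9\lambda H^2$. Let $\xi=\tilde V_t(s)-E_x[r+\gamma\tilde V_t]$. The action is greedy, so $\tilde V_t(s)\le\hat E_{x,j}[r+\gamma\tilde V_t]+\beta_j$. Lemma 2 gives

$$\xi\le\bar\xi:=e_j+2\lambda v(x)+\gamma^2\,\mathrm{Var}_xG/(8H).$$

Since $Q^*(x)\le V^*(s)$, we have $G(s)-\gamma E_xG\le\bar\xi+9\lambda H$. Consequently,

$$\begin{aligned}\gamma^2\,\mathrm{Var}_xG&\le\gamma E_x[G^2]-G(s)^2+2G(s)\big(G(s)-\gamma E_xG\big)\\&\le\gamma E_x[G^2]-G(s)^2+4H(\bar\xi+9\lambda H).\end{aligned}$$

Substituting this into the definition of $\bar\xi$ and solving for $\bar\xi$ yields

$$\xi\le2e_j+4\lambda v(x)+\frac{\gamma E_x[G^2]-G(s)^2}{4H}+9\lambda H .$$

Inserting the definition of $v(x)$ and rearranging proves the claim. □

LEMMA 5. *Let $\Lambda=\sum_t\big(\tilde V_t(s_{t+1})-\tilde V_{t+1}(s_{t+1})\big)_+$. With probability at least $1-\delta$, the number of mistakes is at most*

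$$\frac{8H}{\epsilon}\Big(|S||A|\Big[Hm_1+\sum_{j=1}^{b-1}(m_{j+1}-m_j)e_j\Big]+\Lambda+4H\ln\frac4\delta\Big).$$

PROOF. Let $E_t$ denote expectation given the history up to $s_t$, and let $x_t=(s_t,a_t)$. Define

$$\omega_t=\Big(\Psi_t(s_t)-E_{x_t}[r+\gamma\Psi_t]-\frac{\epsilon}{4H}\Big)_++\big(\Psi_t(s_{t+1})-\Psi_{t+1}(s_{t+1})\big)_+,$$

$$\Gamma_t=\big(\Psi_t(s_t)-V^{\mathcal A_t}(s_t)-\epsilon/4\big)_+ .$$

Whether or not $\mathcal E$ occurs, $\omega_t\le4H$ and $\Gamma_t\le2H$. The Bellman equation for $V^{\mathcal A_t}$ also gives $\Gamma_t\le E_t[\omega_t+\gamma\Gamma_{t+1}]$.

Put $\mu=1/(16H)$. For $0\le y\le1/4$ and $0\le y'\le1/8$, we have $e^{-2y}(1-y')\le1-y'-y$. Hence

$$E_t\big[e^{-2\mu\omega_t}(1-\mu\gamma\Gamma_{t+1})\big]\le1-\mu\Gamma_t\le(1-\mu\gamma\Gamma_t)\,e^{-\mu\Gamma_t/H}.$$

So $(1-\mu\gamma\Gamma_t)\exp\big(\mu\sum_{u<t}(\Gamma_u/H-2\omega_u)\big)$ is a non-negative supermartingale whose initial value is at most 1. By Ville's inequality, with probability at least $1-\delta/2$,

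$$\sum_t\Gamma_t\le H\Big(2\sum_t\omega_t+16H\ln\frac4\delta\Big).\tag{7}$$

Suppose that $\mathcal E$ also occurs. By Lemma 3, every mistake has $\Gamma_t>\epsilon/2$. Note that $\epsilon/(4H)=40\lambda H$. The first term of $\omega_t$ is at most $2H$ on the first $m_1$ visits to a pair. By Lemma 4, it is at most $2e_j$ on visits $m_j+1,\dots,m_{j+1}$. After $m_b$ visits it is zero, because $2e_b+21\lambda H\le37\lambda H$. The second terms of $\omega_t$ sum to at most $2\Lambda$. Substituting these bounds into Equation 7 completes the proof. □

THEOREM 1. *Consider MDPs with at most $K$ successors per pair, and let $L=\ln(12K|S||A|b/\delta)$.*

*(a) With exact planning and the least $m$ satisfying Equation 5, V-MAX has sample complexity*

$$O\Big(|S||A|\Big(\frac{H^5}{\epsilon^3}+\frac{KH^4}{\epsilon^2}\Big)\ln\frac{|S||A|}\delta\Big).$$

*The first term dominates when $\epsilon\le H/K$.*

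*(b) Suppose that $\epsilon\le H/K^2$. Let $z_j$ follow Equation 3 with $\rho=\rho_b$, and set $m_j=\lceil Lz_j/(\lambda H)^2\rceil$. With exact planning, MoV-MAX has sample complexity*

$$O\Big(\rho_b\,\frac{|S||A|H^3}{\epsilon^2}\;b\ln\frac{b|S||A|}{\delta}\Big).$$

PROOF. The value of each state decreases within $[0,H]$, so $\Lambda\le|S|H$. Part (a) is then Lemma 5 with $b=1$.

For (b), Equation 5 holds because $z_b=H$ and $K\lambda H\le1$. For $j\ge1$ we have $z_j\ge z_1\ge\eta$, so $K\lambda H\le K\eta\le\sqrt\eta\le\min\{1,\sqrt{z_j}\}$. It follows that both $\alpha_j$ and $HKL/m_j$ are at most $\lambda H^2/\phi(z_j)$. Rounding up at most doubles each threshold, so

$$m_{j+1}e_j\le\frac{2Lz_{j+1}}{(\lambda H)^2}\cdot\frac{8\lambda H^2}{\phi(z_j)}=\frac{16L\rho_b}{\lambda},\qquad Hm_1\le\frac{320L\rho_b}\lambda .$$

Lemma 5 gives the result. □

Next we show that ignoring order is harmless for an agent that is not tempered. The agent below is a version of MBIE with an exploration bonus [15].

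THEOREM 2. *If $\epsilon\le\min\{1,H/K\}$, there is a one-batch planner, not required to be tempered, with sample complexity*

$$O\Big(\frac{|S||A|H^3}{\epsilon^2}\ln^2\frac{|S||A|H}{\epsilon\delta}\Big).$$

PROOF. Take $m=\lceil L/(\lambda^2H)\rceil$, with $L=O(\ln(|S||A|H/(\epsilon\delta)))$ large enough that $L\ge\ln(12K|S||A|m/\delta)$. For the analysis only, put $b=m$ and $m_j=j$. Equation 5 then holds.

Give an unvisited pair the value $H$. Back up a pair with $j\ge1$ recorded outcomes by $\min\{H,\hat E_{x,j}[r+\gamma U]+\beta_j\}$. This depends only on the multiset of recorded outcomes, so the greedy agent is a one-batch planner. The proofs of Lemmas 3–5 apply unchanged, since none of them needs $\tilde V_t$ to decrease in time.

It remains to bound $\Lambda$. The $j$-th outcome changes the average by at most $H/j$. The bonus may be replaced by $\min\{\beta_j,H\}$, which changes by at most $H$ in total. A uniform change of size $y$ in the backups moves the fixed point by at most $Hy$. Hence $\Lambda\le|S||A|H^2(2+\ln m)$. Finally, $\sum_je_j\le(2L/\lambda+6HKL)(1+\ln m)$. Lemma 5 and the assumption on $\epsilon$ give the bound. □

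## 4. LOWER BOUNDS

We now show that no tempered planner can avoid the factor $\rho_b$. Throughout this section,

$$|S|\ge5,\qquad\delta\le2^{-20},\qquad\kappa:=2^{21}\eta\le1/12 .$$

We have not tried to optimise the constants. Fix a tempered $b$-batch planner whose sample complexity is at most $N<\infty$ on MDPs with at most three successors per pair.

### 4.1 Rooms

The *Rooms* MDP adapts the construction of Lattimore and Hutter [10], including their use of a waiting state to multiply mistakes. It has two states $u_+$ and $u_-$, and $J=\lfloor(|S|-2)/3\rfloor\ge|S|/7$ rooms. Room $i$ consists of a door $d_i$, a lobby $l_i$ and a gate $g_i$, and it has a correct action $\theta_i\in A$. Any remaining states are absorbing and unreachable. The agent starts at $d_1$, and its action matters only at gates.

- From $d_i$, it moves with equal probability to $l_i$ or to the next door in cyclic order.
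- From $l_i$, it moves to $g_i$ with probability $p$ and otherwise stays.
- From $g_i$, it stays with probability $1-q$. Otherwise it moves to $u_+$ or $u_-$. The conditional probability of $u_+$ is $1/2+\Delta$ under $\theta_i$ and $1/2$ under every other action.
- From $u_+$ or $u_-$, it moves to $d_1$ with probability $\zeta>0$ and otherwise stays.

The reward is 1 at $u_+$ and 0 elsewhere. We always take

$$\kappa\le\Delta\le1/4,\qquad1/H\le q\le1,\qquad p=\kappa/(\Delta H).\tag{8}$$

Let $P'$ and $P$ be the outcome distributions of a correct and a wrong action at a gate. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P'\|P)\le4q\Delta^2,\qquad\mathrm{KL}(P\|P')\le6q\Delta^2.\tag{9}$$

A small $\zeta$ makes the rooms disconnected from one another in the agent's records. Let $\mathcal G$ be the event that the first $|A|m_b$ steps taken at each of $u_+$ and $u_-$ are self-transitions. Its probability is at least $1-2|A|m_b\zeta$.

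While only self-transitions are recorded at $u_\pm$, Definition 2 makes the action there a function of that state's records alone. So on $\mathcal G$, after at most $|A|m_b$ steps there, the agent is choosing an action whose record is full, and it chooses that action forever. We call the resulting records *settled*. They depend only on the seed and contain no transition to $d_1$.

On $\mathcal G$, whenever the agent is at $g_i$, the only other states reachable in its records are among $u_+$ and $u_-$, and those that are reachable have settled records. Its action is therefore a function $f_i$ of the seed and the records at $g_i$. Explicitly, $f_i$ is $\pi(g_i,\cdot)$ evaluated with settled records at $u_\pm$ and empty records at all other states. It inherits Definition 3.

The *gate process* of room $i$ runs $f_i$ forever on the outcome sequences of $g_i$. Exits to $u_\pm$ divide it into *trips*. To each trip we attach the time spent in the lobby beforehand, which is an independent geometric variable of mean $1/p$. The law of this process does not depend on $\zeta$. On $\mathcal G$ it describes what the agent really does in room $i$, which it almost surely enters infinitely often.

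Let $w$ be the expected number of wrong actions in a trip, given the seed and the gate process before that trip. Then $qw\le1$. Call the trip *poor* if $qw\ge2^{-8}$.

LEMMA 6. *For all $\theta$ and all parameters satisfying Equation 8, the total lobby time of poor trips exceeds $N$ with probability at most $\delta$.*

PROOF. Consider a poor trip. For $k\ge0$, let $y_k$ be the conditional probability that it has a gate step numbered $k$ and takes a wrong action there. Then $y_k\le(1-q)^k\le\gamma^k$, so

$$w^2\le2\sum_ky_k\sum_{k'\ge k}y_{k'}\le\frac2q\sum_k\gamma^ky_k .$$

Thus $q\sum_k\gamma^ky_k\ge2^{-17}$.

First evaluate the trip as if $\zeta$ were zero. A wrong action then has $V^*-Q^*=\gamma q\Delta H$. From any timestep in the lobby, the expected discount on reaching the gate is $\gamma pH/(1+\gamma pH)\ge pH/3$. The loss of value is the expected discounted sum of the gaps $V^*-Q^*$, so it is at least

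$$\frac{pH}3\cdot\gamma\Delta H\cdot2^{-17}\ge2^{-20}\kappa H=2\epsilon .$$

A positive $\zeta$ changes both the optimal return and the agent's return by at most $\sum_k\gamma^kk\zeta\le\zeta H^2$. So if $2\zeta H^2<\epsilon$, then on $\mathcal G$ every lobby step of a poor trip is a mistake. The probability in the lemma is therefore at most $\delta+2|A|m_b\zeta$. It does not depend on $\zeta$, so we may let $\zeta\to0$. □

### 4.2 Sample Complexity of Tempered Planners

The next lemma is the central step, and the only one that uses Definition 3. It says that if $j$ batches do not reveal the correct action, the agent must keep erring on a scale set by the next threshold, however early within the next batch the evidence becomes clear.

LEMMA 7. *Let $0\le j<b$, $m=m_{j+1}$ and $T=|A|m$, and suppose that $128m_jq\Delta^2\le1$. For each room $i$, there is a choice of $\theta_i$ for which the first $T$ steps of the gate process contain at least $T/64$ wrong actions in expectation.*

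PROOF. We first couple an infinite sequence $X$ of outcomes from $P$ with a sequence $X'$ of $m$ outcomes from $P'$. By Pinsker's inequality and Equation 9, their first $m_j$ entries can be made equal except with probability $\sqrt{2m_jq\Delta^2}\le1/8$.

Since $\Delta\le1/4$, we can write $P'=\frac12P+\frac12P''$ for some distribution $P''$. For each of the remaining $k=m-m_j$ entries of $X'$, toss a fair coin. On heads, copy the next unused entry of $X$ after position $m_j$. On tails, draw from $P''$. The probability of fewer than $\lfloor k/8\rfloor$ heads is zero if $k<8$, and at most $e^{-9k/32}<1/8$ otherwise.

Since $\lfloor m/8\rfloor\le m_j+\lfloor k/8\rfloor$, the following holds with probability at least $3/4$: *the record of $X'$ extends the record of every prefix of $X$ of length at most $m/8$.*

Write $\Pr_\theta$ for the law of the gate process when $\theta$ is correct. For $a\ne\theta$, let $C_{\theta,a}$ be the event that $\theta$ is chosen for the $(m+1)$-st time at a moment when $a$ has been taken at most $m/8$ times.

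Let $Z$ be a random collection of gate records in which $\theta$ and $a$ each have $m$ outcomes from $P'$, and every other action has $m_b$ outcomes from $P$. We build $Z$ from the outcome sequences of the gate process, except that for $a$ we use the coupled sequence $X'$.

Suppose that $C_{\theta,a}$ occurs and the coupling succeeds. At the moment specified by $C_{\theta,a}$, the function $f_i$ chooses $\theta$. The collection $Z$ has the same record for $\theta$ and extends the record of every other action. Applying Definition 3 once for each other action gives $f_i(Z)=\theta$. Hence

$$\Pr\nolimits_\theta(C_{\theta,a})\le\Pr(f_i(Z)=\theta)+1/4 .$$

Exchanging the roles of $\theta$ and $a$ gives the same law for $Z$, and $f_i(Z)$ cannot equal both. Therefore

$$\Pr\nolimits_\theta(C_{\theta,a})+\Pr\nolimits_a(C_{a,\theta})\le3/2 .$$

Averaging over pairs of actions yields a $\theta$ for which, in expectation, at least $(|A|-1)/4$ of the events $C_{\theta,a}$ fail.

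The first $T$ steps contain at least $m/8$ wrong actions for each event that fails. If $\theta$ is chosen $m+1$ times in these steps, this follows from the definition of $C_{\theta,a}$. Otherwise, the steps contain at least $(|A|-1)m$ wrong actions. The expected number of wrong actions is thus at least $(|A|-1)m/32\ge T/64$. □

LEMMA 8. *If $0\le j<b$, Equation 8 holds, $128m_jq\Delta^2\le1$ and $qm_{j+1}\ge1$, then*

$$N\ge\frac{J|A|H\,m_{j+1}\,q\Delta}{256\,\kappa}.$$

PROOF. Choose each $\theta_i$ by Lemma 7. In a given room, let $\nu$ be the number of trips that begin within the first $T$ gate steps. All actions exit with probability $q$, so $\nu-1$ is binomial with parameters $T-1$ and $q$. Since $qT\ge1$, we have $E\nu\le2qT$ and $E\nu^2\le5(qT)^2$.

Whether a trip is among these $\nu$ is known when it begins. Their values of $qw$ therefore have expected sum at least $qT/64$. Trips that are not poor contribute at most $2^{-8}E\nu\le qT/128$, and each poor trip contributes at most 1. So the expected number of poor trips among them is at least $qT/128$.

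Let $Y$ be the total lobby time of these poor trips over all rooms. Lobby times are independent of the gate outcomes and have second moment at most $2/p^2$. Hence

$$EY\ge\frac{JqT}{128p},\qquad EY^2\le10\Big(\frac{JqT}p\Big)^2 .$$

By the Paley–Zygmund inequality, $Y>JqT/(256p)$ with probability at least $1/(40\cdot128^2)>\delta$. Lemma 6 then implies $N\ge JqT/(256p)$, which is the claim. □

LEMMA 9. *The last threshold satisfies $m_b\ge H\ln(|S||A|/\delta)/(40\kappa^2)$.*

PROOF. Take $q=1/H$ and $\Delta=\kappa$. The records at $g_i$ eventually stop changing, after which $f_i$ always chooses the same action $\hat\theta_i$. This action is a function of the seed and the first $m_b$ outcomes of each gate action. If $\hat\theta_i\ne\theta_i$, all later trips in room $i$ are poor. By Lemma 6, $\hat\theta=\theta$ with probability at least $1-\delta$, for every $\theta\in A^J$.

Fix $\theta$. There are $M=J(|A|-1)\ge|S||A|/14$ vectors that differ from it in exactly one room. For one of them, $\theta'$, we have $\Pr_\theta(\hat\theta=\theta')\le\delta/M$, whereas $\Pr_{\theta'}(\hat\theta=\theta')\ge1-\delta$. The two MDPs differ at two pairs. The data processing inequality and Equation 9 give

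$$10\,m_bq\Delta^2\ge(1-\delta)\ln\frac M\delta-\ln2\ge\frac14\ln\frac{|S||A|}\delta .\qquad\square$$

THEOREM 3. *There is a universal constant $c>0$ such that the following holds whenever $|S|\ge5$, $|A|\ge2$, $\gamma\ge1/2$, $\epsilon\le cH$ and $\delta\le c$. If a tempered $b$-batch planner has sample complexity at most $N$ on all MDPs with at most three successors per pair, then*

$$N\ge c\,\rho_b\,\frac{|S||A|H^3}{\epsilon^2}.$$

*If $b=1$, then moreover*

$$N\ge c\,\frac{|S||A|H^5}{\epsilon^3}\ln\frac{|S||A|}\delta .$$

PROOF. Put $y_0=16\kappa^2$ and $y_j=128\kappa^2m_j$ for $j\ge1$. For any $j<b$ with $y_j\le H$, choose

$$\Delta=\frac{\kappa}{\sqrt{\min\{y_j,1\}}},\qquad q=\frac1{\max\{y_j,1\}} .$$

These satisfy Equation 8. The quantity $128m_jq\Delta^2$ equals 0 for $j=0$ and 1 otherwise. Also, $qm_{j+1}\ge\min\{m_{j+1},1/(128\kappa^2)\}\ge1$. Since $q\Delta=\kappa/\phi(y_j)$, Lemma 8 gives

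$$y_{j+1}\le R\,\phi(y_j),\qquad\text{where }R=\frac{2^{15}\kappa^2N}{J|A|H}.$$

By Lemma 9, $y_b>H$. Let $k\le b$ be the first index with $y_k>H$, and run Equation 3 with $\rho=2^{23}R$. Since $\phi(y_0)=2^{23}\eta$, we have $z_1\ge y_1$. By induction, $z_k\ge y_k>H$. This forces $\rho>1$, so the sequence increases and $z_b>H$. Thus $2^{23}R>\rho_b$. Substituting $\kappa=2^{21}\epsilon/H$ and $J\ge|S|/7$ gives the first bound.

For $b=1$, Lemma 8 with $j=0$, $q=1$ and $\Delta=1/4$ gives $N\ge J|A|Hm_1/(1024\kappa)$. Inserting the bound on $m_1$ from Lemma 9 gives the second. □

For $K\ge3$ and $\epsilon\le H/K$, Theorems 1(a) and 3 show that V-MAX is optimal up to a constant among tempered one-batch planners. For $\epsilon\le H/K^2$, Theorems 1(b) and 3 show that MoV-MAX is optimal among tempered $b$-batch planners within a factor $O(b\ln(b|S||A|/\delta))$.

By Equation 4, the optimal exponent of $1/\epsilon$ for fixed $b$ and $\gamma$ is $2+1/(2^b-1)$. The same equation shows that keeping $\rho_b$ bounded requires $b=\Omega(\log H+\log\log(1/\eta))$, and Section 3.2 showed that this many batches suffice. The doubly logarithmic term is familiar from batched bandits. The term $\log H$ arises because an action may reveal its effect on any fraction $q\in[1/H,1]$ of its visits, and the thresholds must serve all of these scales.

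## 5. FUTURE WORK AND CONCLUSIONS

Several questions remain open. Our bounds match only under the stated conditions on $\epsilon$. These are mild for sparse MDPs, such as the two benchmarks of [13], but they demand high accuracy when $K$ is as large as $|S|$. For $b\ge2$, we have not closed the gap of $b\ln(b|S||A|/\delta)$. The lower bound assumes batch sizes that are fixed in advance and common to all pairs. It also assumes that the agent remembers nothing but its records and its seed. Thus it does not cover agents, such as MoR-MAX, that remember the results of earlier comparisons. It would be interesting to know how much is gained by choosing batch sizes adaptively.

Within these limits, the results show that tempered optimism determines the sample complexity of the agents that use it. With a single model, it costs a factor of about $H^2/\epsilon$, which no other tempered backup and no choice of threshold can remove. The cost arises because the agent cannot tell early samples from late ones, and it falls to a logarithmic factor once logarithmically many batches are kept apart.
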